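# The Privacy Cost of Threshold Testing and an Optimal Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse vector technique reports which queries in a stream exceed a threshold, and halts after $c$ positive answers. Chen and Machanavajjhala studied a family of Laplace-noise variants that omit this cutoff. Their main theorem states that these variants are not $\epsilon$-differentially private for any finite $\epsilon$.

We determine how much privacy *every* algorithm for this task must lose. For each stopping rule and error margin, a nonlinear form of Kraft's inequality characterizes the achievable privacy losses, output by output, up to an additive constant that depends only on the failure probability. As a consequence, for $\epsilon\le1$ the optimal margin for $n$ adaptive queries of sensitivity $\Delta$ with cutoff $c$ is
$$(1+o(1))\,\frac{\Delta}{\epsilon}\,\inf_{s>0}\Big(cs+\frac{ns}{e^s-1}\Big),$$
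uniformly over $1\le c\le n$. A new variant of the sparse vector technique attains this margin. We also compute the exact privacy loss of the Laplace-noise variants.

## 1 Introduction

The Laplace mechanism [1] answers $n$ queries of sensitivity $\Delta$ under $\epsilon$-differential privacy by adding noise of scale $n\Delta/\epsilon$ to each. Often an analyst only needs to know which queries exceed a threshold. The *sparse vector technique* (SVT) [2, 3] provides this information until it has given $c$ positive answers. With high probability, it errs only on queries within a margin $O(c\Delta\log n/\epsilon)$ of the threshold.

Several papers claimed that the dependence on $c$ could be removed. Chen and Machanavajjhala [4] collected these proposals under the name *generalized private threshold testing* (GPTT), and stated that GPTT is not $\epsilon$-differentially private for any finite $\epsilon$. Lyu, Su and Li [5] found an error in the proof for noisy queries. Zhang, Xiao and Xie [6] gave a valid proof for equal noise scales, with a loss linear in the number of queries.

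These results concern particular algorithms. For arbitrary algorithms, the packing method of Hardt and Talwar [7] shows that the margin is at least about $(\Delta/\epsilon)\ln\sum_{i\le c}\binom ni$. The best upper bounds we know of have order $(\Delta/\epsilon)\min\{c\log n,\,n\}$, where the second term is due to Steinke and Ullman [8]. Other noise distributions improve the constants of SVT [9, 10], and near-optimal bounds are known for a generalization of the case $c=1$ [11].

We close the gap between these bounds. Our contributions are the following.

- We characterize the privacy losses achievable by any threshold tester with margin $\alpha$ and failure probability $\beta$, up to an additive $\ln\frac1{\beta(1-\beta)}$ (Theorems 3 and 4, Corollary 2). For example, with no cutoff and $\beta=1/2$, the least possible loss is within $\ln2$ of
$$n\ln\Big(1+\frac1{\lfloor\alpha/\Delta\rfloor+1}\Big).$$
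The theorem of [4] is a consequence.
- We find the optimal margin for every cutoff, including the leading constant (Theorem 5). Its order is $c\Delta\log(en/c)/\epsilon$. The leading constant exceeds that of the packing bound when $c$ is proportional to $n$.
- We compute the exact privacy loss of GPTT on every output (Theorem 2).

**Organization:** Section 2 gives background. Section 3 defines general threshold testers and analyzes GPTT. Section 4 proves the lower bound. Section 5 gives a matching algorithm and derives the optimal margin.

## 2 Preliminaries

**Databases:** A database $D$ is a finite multiset of entries from a domain. Two databases are *neighbors* if one is obtained from the other by adding an entry. A *query* is a real function of the database whose values on neighbors differ by at most $\Delta$. The sensitivity $\Delta>0$ and the threshold $\theta$ are fixed throughout.

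**Differential Privacy:** We use the pure form of the definition.

**Definition 1** ([1]). An algorithm is *$\epsilon$-differentially private* if the probabilities of any set of outputs on neighboring databases are within a factor $e^\epsilon$. For an interactive algorithm, this must hold for the transcript with every analyst.

**Sparse Vector Technique:** Let $\mathrm{Lap}(s)$ have density $e^{-|x|/s}/(2s)$. SVT draws $\rho\sim \mathrm{Lap}(\Delta/\epsilon_1)$ once, and a fresh $\nu_i\sim \mathrm{Lap}(\Delta/\epsilon_2)$ for each query $q_i$. It answers $1$ (positive) if $q_i(D)+\nu_i\ge\theta+\rho$, and $0$ otherwise. It halts after $c$ positive answers. GPTT is the same procedure with no cutoff, and it also permits $\epsilon_2=\infty$.

**Theorem 1** ([5]). *SVT is $(\epsilon_1+2c\epsilon_2)$-differentially private.*

## 3 Threshold Testers

We now define a class of algorithms that contains SVT, GPTT and their variants with other noise distributions.

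A *stopping rule* is a finite binary tree $T$. Its nodes are bit strings, its root is the empty string $\varnothing$, and each internal node $u$ has both children $u0$ and $u1$. The rule $T_{n,c}$ stops after $n$ answers or $c$ positive answers, whichever comes first. Thus $T_{n,n}$ is the complete tree and has no cutoff.

A *tester* for $T$ is any randomized algorithm that holds $D$, answers each query with a bit before receiving the next, and halts when its answers form a leaf. It may inspect $D$ and the queries in any way. Write $P_D(v\mid q)$ for the probability of the leaf $v$ on queries $q=(q_1,\dots,q_{|v|})$. Given $v$, we write $\sigma_i=2v_i-1$ and $v^{<i}=v_1\cdots v_{i-1}$.

**Definition 2** (Accuracy). Let $\alpha\ge0$ and $0<\beta<1$. A tester is *$(\alpha,\beta)$-accurate* if, for every database and every adaptive analyst, the following holds with probability at least $1-\beta$: each query answered $1$ has $q_i(D)\ge\theta-\alpha$, and each query answered $0$ has $q_i(D)\le\theta+\alpha$.

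**Definition 3** (Loss). The *loss* $\epsilon(v)\in[0,\infty]$ of a leaf $v$ is the infimum of all $\lambda\ge0$ such that $P_D(v\mid q)\le e^{\lambda}P_{D'}(v\mid q)$ for all $q$ and all neighbors $D,D'$.

This is the ex-post privacy loss of Ligett et al. [12]. Once an analyst's coins are fixed, the queries asked along $v$ are determined. Hence a tester is $\epsilon$-differentially private exactly when $\epsilon(v)\le\epsilon$ for all leaves.

### 3.1 Privacy Analysis of GPTT

**Theorem 2.** *Let $0<\epsilon_1,\epsilon_2<\infty$. On an output $v$ with $n$ answers, $c$ of them positive, the loss of GPTT is exactly*
$$\lambda=\min\{n\epsilon_2,\ \epsilon_1+2c\epsilon_2,\ \epsilon_1+2(n-c)\epsilon_2\}.$$

The upper bound is the usual shifting argument [3, 5]. For the lower bound, we follow a long chain of neighboring databases.

*Proof.* For $s\in\{0,1,-1\}$, translate $\rho$ by $s\Delta$ and each $\nu_i$ by $(s+\sigma_i)\Delta$. Noise that produces $v$ on $D$ is mapped to noise that produces $v$ on any neighbor. The log-density changes by at most $|s|\epsilon_1+\epsilon_2\sum_i|s+\sigma_i|$. The three choices of $s$ give $\epsilon(v)\le\lambda$.

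Now take $q_i(D)=\theta-\sigma_i\Delta|D|$, and let $P_k$ be the probability of $v$ when $|D|=k$. Conditioning on $\rho=z\Delta$ gives $P_k\le\frac{\epsilon_1}2\int e^{-E(z)}dz$, where
$$E(z)=\epsilon_1|z|+c\epsilon_2(k+z)_++(n-c)\epsilon_2(k-z)_+ .$$
The function $E$ is piecewise linear, and is at least $k\lambda$ at each breakpoint $-k,0,k$. Outside $[-k,k]$ it grows with slope at least $\epsilon_1$. So $E(z)\ge k\lambda+\epsilon_1(|z|-k)_+$, and therefore $P_k\le(1+k\epsilon_1)e^{-k\lambda}$.

On the other hand, $P_k\ge e^{-k\epsilon(v)}P_0$ and $P_0>0$. Letting $k\to\infty$ gives $\epsilon(v)\ge\lambda$. ∎

**Remarks:** For even $n$, the largest loss of GPTT is exactly $n\epsilon_2$, so the threshold noise does not improve its worst case at all. Applying Theorem 2 to an output that ends in its $c$-th positive answer shows that Theorem 1 is tight whenever $n\ge2c+\epsilon_1/\epsilon_2$.

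### 3.2 The Kraft Value of a Budget

A *budget* assigns a real number $b(v)$ to each leaf. We want to know when an accurate tester can have $\epsilon(v)\le b(v)$ for all $v$. For $y,z>0$ and an integer $r\ge0$, put
$$h_r(y,z)=\sum_{j=0}^r y^jz^{r-j}.$$

**Definition 4** (Kraft value). Fix an integer $m\ge0$. Define $U$ on leaves $v$ and internal nodes $u$ by
$$U(v)=e^{-b(v)},\qquad U(u)=\frac{h_{m+1}(U(u1),U(u0))}{h_m(U(u1),U(u0))}.$$
The *Kraft value* of $b$ is $K_m(b)=U(\varnothing)$. We write $\Lambda_m(T)=\ln K_m(0)$.

For $m=0$ this is the Kraft sum $\sum_ve^{-b(v)}$ from coding theory. The recursion is homogeneous of degree one, so a constant budget $\epsilon$ has Kraft value $e^{\Lambda_m(T)-\epsilon}$.

At an internal node $u$, with $y=U(u1)$ and $z=U(u0)$, define a distribution on $\{0,\dots,r\}$ by
$$\pi_{u,r}(j)=\frac{y^jz^{r-j}}{h_r(y,z)}.$$
For a leaf $v$ and $\mathbf j\in\{0,\dots,r\}^{|v|}$, let $\Pi_{v,r}(\mathbf j)=\prod_i\pi_{v^{<i},r}(j_i)$. Both our lower bound and our algorithm rest on the next lemma.

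**Lemma 1.** *For every leaf $v$, every $r\ge m$ and every $\mathbf j\in\{0,\dots,r\}^{|v|}$,*
$$\Pi_{v,r+1}(\mathbf j+v)\ \ge\ \frac{e^{-b(v)}}{K_m(b)}\,\Pi_{v,r}(\mathbf j),$$
*with equality when $r=m$.*

*Proof.* At an internal node $u$, the ratio
$$\frac{h_{r+1}(y,z)}{h_r(y,z)}=z+\frac{y}{\sum_{i=0}^r(z/y)^i}$$
decreases with $r$ and equals $U(u)$ at $r=m$. So for a bit $a$,
$$\frac{\pi_{u,r+1}(j+a)}{\pi_{u,r}(j)}=U(ua)\,\frac{h_r(y,z)}{h_{r+1}(y,z)}\ge\frac{U(ua)}{U(u)},$$
with equality at $r=m$. The product along the path to $v$ telescopes. ∎

## 4 Accurate Testers Must Lose Privacy

All lower bounds from here on assume that the domain has at least $2^n$ elements, where $n$ is the depth of $T$, and that database size is unrestricted. Some assumption on the domain is needed, since on a small domain one noisy histogram answers every query.

**Theorem 3.** *Suppose an $(\alpha,\beta)$-accurate tester for $T$ has $\epsilon(v)\le b(v)$ for all leaves. Then for every integer $k\ge1$,*
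$$K_m(kb)\le\frac1{1-\beta},\qquad\text{where } m=\Big\lfloor\frac{\alpha}{k\Delta}\Big\rfloor .$$

The proof compares two analysts who draw query values from interleaved grids. Every correct transcript of one can be turned into a transcript of the other by adding $k$ entries. These entries depend on the whole output, so we hide them in a random database whose distribution is almost invariant under additions. The case $m=0$ is the packing bound [7]. The use of random query values is in the spirit of fingerprinting arguments [13].

*Proof.* **Step 1: a random database.** Identify $2^n$ domain elements with $\{-1,1\}^n$. Let $S_i(D)=\Delta\sum_{t\in D}t_i$, where all other elements contribute $0$.

Fix $\gamma>0$. Let $X$ be a random database in which the counts of these $2^n$ elements are independent, each equal to $x\ge0$ with probability $(1-e^{-\gamma})e^{-\gamma x}$. For a real vector $\mathbf a$, define the queries
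$$q_i^{X,\mathbf a}(D)=S_i(D)+\big(\theta+a_i-S_i(X)\big).$$
The bracket is a constant. So this query has sensitivity $\Delta$, and its value on $X$ is $\theta+a_i$. Put
$$R(v\mid\mathbf a)=\mathbb E_X\,P_X(v\mid q^{X,\mathbf a}).$$

Fix a leaf $v$ and an element $t$ with $t_i=-\sigma_i$ for all $i\le|v|$. Let $X'$ be $X$ with $k$ copies of $t$ added. Then $S_i(X')=S_i(X)-k\Delta\sigma_i$, so $q^{X,\mathbf a+k\Delta\sigma}$ and $q^{X',\mathbf a}$ are the same queries. Applying Definition 3 $k$ times gives
$$P_X(v\mid q^{X,\mathbf a+k\Delta\sigma})\le e^{kb(v)}P_{X'}(v\mid q^{X',\mathbf a}).$$
The map $X\mapsto X'$ is injective and multiplies the probability of a database by $e^{-k\gamma}$. Averaging over $X$, we get
$$R(v\mid\mathbf a+k\Delta\sigma)\le e^{kb(v)+k\gamma}\,R(v\mid\mathbf a).\tag{1}$$

**Step 2: two analysts.** Form the distributions $\pi_{u,r}$ from $m$ and the budget $kb$. For $r\in\{m,m+1\}$, the analyst $A_r$ acts as follows. At the node $u$ reached after $i-1$ answers, it draws $j_i\sim\pi_{u,r}$ and asks the query with $a_i=(2j_i-r)k\Delta$. For each fixed $X$, this is a valid adaptive analyst.

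Write $\mathbf a_r(\mathbf j)$ for the resulting vector. When the tester holds $X$, the probability that $A_r$ draws $\mathbf j$ and receives $v$ is $\Pi_{v,r}(\mathbf j)R(v\mid\mathbf a_r(\mathbf j))$. In particular,
$$\sum_v\ \sum_{\mathbf j\in\{0,\dots,m\}^{|v|}}\Pi_{v,m}(\mathbf j)\,R(v\mid\mathbf a_m(\mathbf j))=1.\tag{2}$$

**Step 3: comparison.** We have $(m+1)k\Delta>\alpha$. So when $A_{m+1}$ draws $0$, the only correct answer is $0$, and when it draws $m+1$, the only correct answer is $1$. In a correct transcript with output $v$, its draws therefore have the form $\mathbf j+v$ with $\mathbf j\in\{0,\dots,m\}^{|v|}$. Moreover,
$$\mathbf a_{m+1}(\mathbf j+v)=\mathbf a_m(\mathbf j)+k\Delta\sigma.$$
Using accuracy, then Lemma 1 (with equality) and (1), and finally (2), we obtain
$$\begin{aligned}
1-\beta&\le\sum_{v,\mathbf j}\Pi_{v,m+1}(\mathbf j+v)\,R(v\mid\mathbf a_m(\mathbf j)+k\Delta\sigma)\\
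&\le\sum_{v,\mathbf j}\frac{e^{-kb(v)}}{K_m(kb)}\,\Pi_{v,m}(\mathbf j)\,e^{kb(v)+k\gamma}\,R(v\mid\mathbf a_m(\mathbf j))\\
&=\frac{e^{k\gamma}}{K_m(kb)}.
\end{aligned}$$
Letting $\gamma\to0$ completes the proof. ∎

**Corollary 1.** *Let $m=\lfloor\alpha/\Delta\rfloor$. An $\epsilon$-differentially private, $(\alpha,\beta)$-accurate tester for $n$ queries with no cutoff has*
$$\epsilon\ \ge\ n\ln\frac{m+2}{m+1}-\ln\frac1{1-\beta}.$$
*In particular, suppose an algorithm answers any number $n$ of queries with margin $o(n)$ and a fixed failure probability $\beta<1$. Then it is not $\epsilon$-differentially private for any finite $\epsilon$.*

*Proof.* Since $h_r(y,y)=(r+1)y^r$, we have $\Lambda_m(T_{n,n})=n\ln\frac{m+2}{m+1}\ge\frac n{m+2}$. Apply Theorem 3 with $k=1$. ∎

By a union bound, GPTT has margin $\frac\Delta{\epsilon_1}\ln4+\frac\Delta{\epsilon_2}\ln(4n)$ with $\beta=1/2$. So Corollary 1 contains the theorem of [4], including the case $\epsilon_2=\infty$.

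### 4.1 Intuition

With no cutoff and a constant budget, the proof reduces to counting. Place the query values on a grid with $m+2$ points per coordinate, whose endpoints lie outside the margin. Summed over the grid, the correct outputs have total probability at least $(1-\beta)(m+2)^n$.

Now lower each positively answered query by $\Delta$, and raise each negatively answered one by $\Delta$. This loses at most a factor $e^\epsilon$ and lands on a grid with only $(m+1)^n$ points. Hence $e^\epsilon(m+1)^n\ge(1-\beta)(m+2)^n$.

In this case the analysts ignore the answers. Corollary 1 therefore also holds for algorithms that see all the queries at once and are accurate only on fixed lists.

## 5 Attaining the Bound

The distributions used by the analysts above also serve as noise distributions. As in the mechanisms of [7, 8], our algorithm draws a secret radius and then draws bounded noise. Our noise is tilted according to the answers given so far, and the threshold receives no noise.

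> **Algorithm 1: Random Radius Testing (RRT)**
>
> **Input:** database $D$, stopping rule $T$, budget $b$, integer $m\ge0$, parameter $\eta>0$
>
> 1. Draw $G$ with $\Pr[G=g]=(1-e^{-\eta})e^{-\eta g}$ for $g=0,1,\dots$
> 2. Set $r\gets m+G$ and $u\gets\varnothing$.
> 3. While $u$ is not a leaf:
>    - Receive a query $q$ and draw $j\sim\pi_{u,r}$.
>    - Answer $1$ if $q(D)+(2j-r)\Delta\ge\theta$, and $0$ otherwise.
>    - Append the answer to $u$.

**Theorem 4.** *On every domain, RRT satisfies*
$$\epsilon(v)\le b(v)+\ln K_m(b)+\eta$$
*for all leaves $v$. It is $\big((m+g)\Delta,\ e^{-\eta(g+1)}\big)$-accurate for every integer $g\ge0$.*

*Proof.* Every noise value lies in $[-r\Delta,r\Delta]$, and $\Pr[G>g]=e^{-\eta(g+1)}$. This proves accuracy.

Fix $v$, $q$ and neighbors $D,D'$. Let $W_D(r)$ be the set of draws $\mathbf j$ that produce $v$ on $D$ at radius $r$. Then
$$P_D(v\mid q)=\sum_{r\ge m}\Pr[G=r-m]\sum_{\mathbf j\in W_D(r)}\Pi_{v,r}(\mathbf j).$$
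The injection $(r,\mathbf j)\mapsto(r+1,\mathbf j+v)$ adds $\sigma_i\Delta$ to the $i$-th noise value. It therefore maps $W_D(r)$ into $W_{D'}(r+1)$. It multiplies the probability of the radius by $e^{-\eta}$, so Lemma 1 gives
$$P_{D'}(v\mid q)\ge \frac{e^{-\eta-b(v)}}{K_m(b)}\,P_D(v\mid q).\qquad∎$$

Taking $k=1$ in Theorem 3, and $\eta=\ln(1/\beta)$ and $g=0$ in Theorem 4, gives our characterization.

**Corollary 2.** *Let $T$ be any stopping rule, $b$ any budget, and $m=\lfloor\alpha/\Delta\rfloor$. An $(\alpha,\beta)$-accurate tester with $\epsilon(v)\le b(v)$ for all $v$*

- *exists if $K_m(b)\le\beta$;*
- *does not exist if $K_m(b)>1/(1-\beta)$.*

*In particular, the optimal differential privacy parameter $\epsilon^*$ satisfies*
$$\Lambda_m(T)-\ln\frac1{1-\beta}\ \le\ \epsilon^*\ \le\ \Lambda_m(T)+\ln\frac1\beta .$$

For $T_{n,c}$ with a constant budget, $U(u)$ depends only on the length of $u$ and its number of ones. A table of $O(nc)$ numbers thus determines both the bound and the algorithm.

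### 5.1 An Optimal Sparse Vector Technique

We now fix $\epsilon$ and ask for the smallest margin. For $1\le c\le n$, define
$$\Phi=\Phi(n,c)=\inf_{s>0}\Big(cs+\frac{ns}{e^s-1}\Big).$$
With $\ell=\ln(en/c)$, we have
$$c\ell\le\Phi\le c(\ell+2\ln\ell).\tag{3}$$
To see this, use $e^{-s}\le s/(e^s-1)\le(1+s)e^{-s}$. Minimizing $cs+ne^{-s}$ gives the lower bound. Taking $s=\ell-1+\ln\ell$ (or $s\to0$ if $c=n$) gives the upper bound.

**Theorem 5.** *For all $\epsilon>0$ and $0<\beta<1$, RRT gives an $\epsilon$-differentially private, $(\alpha,\beta)$-accurate tester for $T_{n,c}$ with*
$$\alpha\le\frac\Delta\epsilon\Big(\sqrt\Phi+\sqrt{\ln(1/\beta)}\Big)^2 .$$
*Conversely, if $\epsilon\le1$ and $\beta\le1/2$, every $\epsilon$-differentially private, $(\alpha,\beta)$-accurate tester for $T_{n,c}$ has*
$$\alpha\ge\frac\Delta\epsilon\big(\Phi-7\sqrt\Phi\big).$$

By (3), $\Phi\ge\ln(en)$. So the bounds agree up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $c$, provided $\ln(1/\beta)=o(\Phi)$.

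The proof requires an estimate of $\Lambda_m(T_{n,c})$. Let $f(x)=x\coth x$, with $f(0)=1$. This function is smooth and even, $f(x)\ge|x|$, $f''>0$, and $f'$ increases from $-1$ to $1$. Define
$$\psi(p)=\inf_{x\in\mathbb R}\big(f(x)+(2p-1)x\big),\qquad 0\le p\le1.$$
Then $\psi$ is nonnegative and symmetric about $1/2$, with $\psi(0)=0$ and $\psi(1/2)=1$. It is upper semicontinuous, and hence continuous at $0$ and $1$. Since $f(s/2)-s/2=s/(e^s-1)$,
$$\Phi=\inf_{x>0}\big(n(f(x)-x)+2cx\big)=n\psi(p^*),\qquad p^*=\min\{c/n,\,1/2\}.\tag{4}$$
Let $H(p)=-p\ln p-(1-p)\ln(1-p)$.

**Lemma 2.** *The function $\chi=\frac32H-\psi$ is concave on $[0,1]$.*

*Proof.* For $0<p<1$, the minimizer $x$ in the definition of $\psi$ solves $f'(x)=1-2p$. Hence $\psi'(p)=2x$ and $\psi''(p)=-4/f''(x)$. Also $H''(p)=-4/(1-f'(x)^2)$. So it suffices to show that $3f''\ge2(1-f'^2)$.

For $x\neq0$, differentiation gives
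$$f''=\frac{2(f-1)}{\sinh^2x},\qquad 1-f'^2=\frac{2f-1-x^2/\sinh^2x}{\sinh^2x}.$$
The claim becomes $f+x^2/\sinh^2x\ge2$. This is a known inequality of Wilker type, and it follows from
$$(f-2)\sinh^2x+x^2=\frac x2\sinh2x-\cosh2x+1+x^2=\sum_{i\ge3}\Big(\frac i2-1\Big)\frac{(2x)^{2i}}{(2i)!}\ge0 .$$
The case $x=0$ follows by continuity. ∎

**Lemma 3.** *For every integer $m\ge0$,*
$$\frac{\Phi-\frac34\ln(8c)}{m+3/2}\ \le\ \Lambda_m(T_{n,c})\ \le\ \frac\Phi{m+1}.$$

*Proof.* Use the budget $0$, so that $\ln U=0$ at the leaves. At an internal node $u$, write $U(u1)=e^{w-x}$ and $U(u0)=e^{w+x}$. Then $h_r=e^{rw}\sinh((r+1)x)/\sinh x$, interpreted by continuity at $x=0$. Therefore
$$\ln U(u)=w+I(x),\qquad I(x)=\int_{m+1}^{m+2}\frac{f(tx)}t\,dt.\tag{5}$$

*Upper bound.* Fix $\xi>0$ and put $x_0=\xi/(m+1)$. Since $|f'|\le1$, the function $I$ is 1-Lipschitz. So (5) gives
$$\ln U(u)\le I(x_0)+\max\{\ln U(u1)+x_0,\ \ln U(u0)-x_0\}.$$
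Since $\coth$ decreases on $(0,\infty)$, we have $I(x_0)\le f(\xi)/(m+1)$.

Follow the maximizing child from the root to a leaf. This path has at most $n$ steps and at most $c$ ones, and $f(\xi)\ge\xi$. Thus
$$(m+1)\Lambda_m(T_{n,c})\le n(f(\xi)-\xi)+2c\xi.$$
Take the infimum over $\xi$ and use (4).

*Lower bound.* For every $p\in[0,1]$, (5) gives
$$\ln U(u)-p\ln U(u1)-(1-p)\ln U(u0)=\int_{m+1}^{m+2}\frac{f(tx)+(2p-1)tx}{t}\,dt\ \ge\ \frac{\psi(p)}{m+3/2}.\tag{6}$$
The last step uses $\psi\ge0$ and the convexity of $1/t$.

Let $V$ be a uniformly random string of length $n$ with exactly $d=\min\{c,\lfloor n/2\rfloor\}$ ones. Let $p_i=\Pr[V_i=1\mid V^{<i}]$. Follow $V$ from the root to a leaf, apply (6) with $p=p_i$ at step $i$, sum, and take expectations. If a leaf is reached before step $n$, then all ones have been used, so the remaining $p_i$ and $\psi(p_i)$ are zero. Hence
$$(m+3/2)\,\Lambda_m(T_{n,c})\ge\mathbb E\sum_{i=1}^n\psi(p_i).$$

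The chain rule for entropy gives $\mathbb E\sum_iH(p_i)=\ln\binom nd$. Also $\mathbb Ep_i=d/n\le p^*\le1/2$. Since $\chi$ is concave and symmetric, $\mathbb E\chi(p_i)\le\chi(d/n)\le\chi(p^*)$. Consequently,
$$\mathbb E\sum_i\psi(p_i)\ \ge\ \frac32\ln\binom nd-n\chi(p^*)\ =\ \Phi-\frac32\Big(nH(p^*)-\ln\binom nd\Big).$$

It remains to show that $\binom nd\ge e^{nH(p^*)}/\sqrt{8c}$. We use the standard estimate
$$\binom nd\ge \frac{e^{nH(d/n)}}{\sqrt{8d(1-d/n)}}\qquad(0<d<n)$$
from [14, Ch. 10, Lemma 7]. If $c\le n/2$, it applies directly. If $c>n/2$, apply it to the central coefficient of whichever of $n$ and $n+1$ is even. This gives $\binom n{\lfloor n/2\rfloor}\ge2^n/\sqrt{2n+2}$, and $2n+2\le4c$. ∎

*Proof of Theorem 5.* Put $B=\ln(1/\beta)$, and split $\epsilon=\epsilon'+\eta$ in the ratio $\sqrt\Phi:\sqrt B$. Run RRT with $b=0$ and $m=\lfloor\Phi/\epsilon'\rfloor$. By Theorem 4 and Lemma 3, every loss is at most $\Phi/(m+1)+\eta\le\epsilon$. With $g=\lfloor B/\eta\rfloor$, the failure probability is at most $\beta$, and the margin is at most
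$$\Delta\Big(\frac\Phi{\epsilon'}+\frac B\eta\Big)=\frac\Delta\epsilon\big(\sqrt\Phi+\sqrt B\big)^2.$$

For the converse, let $A=\alpha\epsilon/\Delta$. We may assume $A<\Phi$. Since $\epsilon\le1\le\Phi$, there is an integer $k$ such that $\kappa=k\epsilon$ lies in $[\sqrt\Phi,2\sqrt\Phi]$. Theorem 3 gives $\Lambda_m(T_{n,c})\le\kappa+\ln2$ for $m=\lfloor A/\kappa\rfloor$. By Lemma 3,
$$\Phi-\tfrac34\ln(8c)\le\Big(\frac A\kappa+\frac32\Big)(\kappa+\ln2)\le A+(3+\ln2)\sqrt\Phi+\tfrac32\ln2\le A+5\sqrt\Phi .$$
Finally, $1\le c\le\Phi$ implies $\frac34\ln(8c)\le2\sqrt\Phi$. ∎

Table 1 compares the optimum with the packing bound. Theorem 5 also improves the order of the earlier upper bounds. For example, at $c\approx n/\ln n$ it reduces $\alpha\epsilon/\Delta$ from $O(n)$ to $O(n\ln\ln n/\ln n)$.

| $c/n$ | 0.01 | 0.1 | 0.25 | $\ge0.5$ |
|---|---|---|---|---|
| Packing lower bound | 0.056 | 0.325 | 0.562 | 0.693 |
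| Optimum $\Phi/n$ | 0.075 | 0.456 | 0.805 | 1 |

*Table 1: Limiting values of $\alpha\epsilon/(n\Delta)$.*

### 5.2 Monotone Queries

Call a query *monotone* if adding an entry increases it by an amount in $[0,\Delta]$. A count plus a constant is an example. Such queries allow SVT to halve its query noise [5], and our characterization changes in the same way.

**Theorem 6.** *Suppose accuracy and loss are measured only on monotone queries, and let $m=\lfloor2\alpha/\Delta\rfloor$. An $(\alpha,\beta)$-accurate tester with losses at most $b$ exists if $K_m(b)\le\beta/2$. It does not exist if $K_m(b)>1/(1-\beta)$.*

*Proof.* For necessity, repeat the proof of Theorem 3 with $k=1$ and entries in $\{0,1\}^n$, so that all its queries are monotone. Let $A_{m+1}$ use $a_i=(j_i-\frac{m+1}2)\Delta$. Its extreme values again lie outside the margin. Let $A_m$ use $a_i=(j_i-\frac{m-1}2)\Delta$.

The $i$-th coordinate of $\mathbf a_m(\mathbf j)-\mathbf a_{m+1}(\mathbf j+v)$ is now $(1-v_i)\Delta$. Adding an entry with $t_i=1-v_i$ therefore gives
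$$R(v\mid\mathbf a_{m+1}(\mathbf j+v))\le e^{b(v)+\gamma}R(v\mid\mathbf a_m(\mathbf j))$$
in place of (1). The final summation is unchanged.

For sufficiency, let $G_1,G_2$ be independent copies of $G$ with $\eta=\ln(2/\beta)$. Run RRT with $r=m+G_1+G_2$ and noise $(j-G_1-m/2)\Delta$. With probability at least $1-\beta$, both copies vanish and all noise lies in $[-\alpha,\alpha]$.

If $D'$ has one entry fewer than $D$, map $\mathbf j$ to $\mathbf j+v$ and increment $G_2$. This adds $v_i\Delta$ to the $i$-th noise value. If $D'$ has one entry more, increment $G_1$ instead, which adds $(v_i-1)\Delta$. By monotonicity, the output $v$ is preserved in both cases. As in Theorem 4, the loss is at most $b(v)+\ln K_m(b)+\eta\le b(v)$. ∎

**Discussion:** Our results concern pure differential privacy. The sharp lower bound with a cutoff uses the interactive setting, and it uses Definition 2, which places no limit on the number of queries near the threshold. We do not claim the same constant when such a limit is promised, or when an algorithm with a cutoff sees all queries in advance.

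## 6 Conclusion

The failure of GPTT is one instance of a constraint on all threshold testers: their privacy losses must satisfy a Kraft-type inequality. Up to an additive constant, this is the only constraint. The distributions that prove the inequality also define a tester that meets it. This gives a sparse vector technique whose margin is asymptotically optimal for every cutoff.
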